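\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}

\title{Spin Systems with Hidden Ising Layers:\\ Clique Maximization without Ferromagnetism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spin system is called clique-maximizing if, on every finite graph, its partition function is at most the product of the per-vertex partition functions of the cliques with the same degrees. Sah, Sawhney, Stoner and Zhao proved that every ferromagnetic (positive semidefinite) system has this property, and they conjectured the converse. We study their conjecture by placing hidden Ising layers over an observed layer of spins.

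We show that the conjecture is false, and that it stays false when the inequality is assumed in every external field. We also characterize the systems that become clique-maximizing after hidden ferromagnetic layers are added. The criterion involves only the field and the positions of the largest entries of the interaction matrix. As applications, we find all possible signatures of clique-maximizing systems and all connected clique-maximizing graphs.
\end{abstract}

\section{Introduction}

The search for the graphs that maximize a partition function under degree constraints has a long history (see \cite{Ka}, \cite{GT}, \cite{Ga}, \cite{CPT}, \cite{DJPR}, \cite{Se} and the survey \cite{Zh}). In the classical examples, repulsive interactions favor complete bipartite graphs and attractive interactions favor cliques. Sah, Sawhney, Stoner and Zhao \cite{SSSZ} made the second statement precise: a system with a positive semidefinite interaction matrix is clique-maximizing on all graphs, regular or not. Immediately after this result \cite[Theorem 1.14]{SSSZ} they conjectured its converse. They also asked for a description of all clique-maximizing systems \cite[Open problem 1.13]{SSSZ}.

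In this paper we disprove the conjecture (Theorem \ref{bil}). We then construct a single matrix with a negative eigenvalue that is clique-maximizing in \emph{every} external field (Theorem \ref{all}). We also solve the description problem, for the inequality on all graphs, up to a tensor factor (Theorem \ref{crit}).

There were two reasons to believe the conjecture. First, the extremal behavior of a two-spin system is governed by the sign of its determinant \cite[Corollary 1.15]{SSSZ}. Second, the natural candidate for a counterexample fails. The Widom--Rowlinson model has a negative eigenvalue and is maximized by cliques among regular graphs \cite{CPT}, but it violates the inequality on the star $K_{1,4}$ \cite[Section 1.4]{SSSZ}. We know of no earlier counterexample.

Our starting point is the model of Herrera, Rozikov and Velasco \cite{HRV}, who coupled a hidden and an observed Ising layer with interactions of opposite signs on a Cayley tree. The interaction matrix of such a system is indefinite however strong its ferromagnetic layer is. On the other hand, we show that a cold ferromagnetic layer prefers cliques by an explicit margin. This margin can pay for the other layer, provided that the ground states of that layer fit on a clique.

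Section 2 contains the definitions and the models. In Section 3 we compute the margin and prove the criterion. Section 4 gives the counterexamples. In Section 5 we discuss what the inequality does imply about the spectrum, and we apply the results to graph homomorphisms.

\section{Preliminaries}

{\bf Graphs.} Let $G=(V,L)$ be a finite simple graph with $n$ vertices and edges $\langle x,y\rangle\in L$. We write $N(x)$ for the set of neighbors of $x$, and $G[U]$ for the subgraph induced on $U$. Put
$$d_x=|N(x)|,\qquad a_x=d_x+1,\qquad S=S(G)=\sum_{x\in V}\frac1{a_x}.$$
Since $a_x\le n$, we have $S\ge1$. Let $\mathcal G$ be the class of connected graphs that are not complete.

{\bf Spin systems.} A \emph{system} $(A,\lambda)$ on a set $\Sigma$ of $q<\infty$ spins consists of a nonzero symmetric matrix $A=(A_{ij})$ with nonnegative entries and a vector $\lambda=(\lambda_i)$ of positive weights, the \emph{external field}. For $B\subset\Sigma$ put $\lambda(B)=\sum_{i\in B}\lambda_i$. The partition function is
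\begin{equation}\label{Z}
Z(G)=\sum_{\sigma\in\Sigma^V}\ \prod_{x\in V}\lambda_{\sigma(x)}\prod_{\langle x,y\rangle\in L}A_{\sigma(x)\sigma(y)}.
\end{equation}
The Gibbs measure $\mu_G$ gives each configuration a probability proportional to its term in (\ref{Z}). We write $h_a=Z(K_a)$.

\begin{defn}[\cite{SSSZ}]
A system is ferromagnetic if $A$ is positive semidefinite. It is clique-maximizing if, for every graph $G$,
\begin{equation}\label{CM}
Z(G)\le\prod_{x\in V}h_{a_x}^{1/a_x}.
\end{equation}
\end{defn}

Multiplying $A$ or $\lambda$ by a positive constant does not affect (\ref{CM}). Both sides are multiplicative over components, and they coincide on cliques. Hence it is enough to check (\ref{CM}) for $G\in\mathcal G$. We use the following published result.

\begin{thm}[{\cite[Theorem 1.14]{SSSZ}}]\label{S}
Every ferromagnetic system, with any external field, is clique-maximizing.
\end{thm}

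The conjecture of \cite{SSSZ} is that every clique-maximizing system is ferromagnetic.

{\bf Our models.} Two systems can be used as independent layers by forming $(A\otimes A',\lambda\otimes\lambda')$. Their partition functions then multiply. A \emph{hidden Ising layer} with coupling $J\in(0,\infty]$ is the system on $\{-1,1\}$ with unit weights, diagonal entries $1$ and off-diagonal entries $e^{-2J}$. Its partition function is denoted by $F_J$. Adding $m$ such layers replaces $Z$ by $ZF_J^m$.

We also consider a hidden layer $s$ and an observed layer $\sigma$, both with values $\pm1$, coupled by the Hamiltonian
\begin{equation}\label{Ha}
H(s,\sigma)=-J_1\sum_{\langle x,y\rangle}s(x)s(y)+J_2\sum_{\langle x,y\rangle}\sigma(x)\sigma(y)-J_3\sum_{x\in V}d_x\,s(x)\sigma(x).
\end{equation}
The weights $e^{-H}$ define the four-spin system with unit field and
\begin{equation}\label{A4}
A_{(s,\sigma),(s',\sigma')}=\exp\{J_1ss'-J_2\sigma\sigma'+J_3(s\sigma+s'\sigma')\}.
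\end{equation}

\begin{rk}
On a regular graph, (\ref{Ha}) is the Hamiltonian of \cite[Remark 1]{HRV} with a symmetric emission term. The factor $d_x$ matters when all degrees are allowed. Without it, for $J_2>0$, the largest entries of $A$ would all lie off the diagonal, and Theorem \ref{crit} would exclude (\ref{CM}).
\end{rk}

\begin{rk}
Sernau \cite{Se} used tensor products, and disjoint copies of the target, in the extremal problem with one fixed degree. Taking $2^m$ copies amounts to adding $m$ layers with $J=\infty$. Galvin \cite{Ga} estimated $h_a$ for large $a$ through the complete looped subgraphs of the target, and Lemma \ref{dense} is an estimate of that kind. We also use the Fortuin--Kasteleyn expansion \cite{FK}, the random ordering from the proof of the Caro--Wei bound \cite{AS}, a Peierls estimate \cite{FV}, and the idea from \cite{DJPR} of comparing occupation probabilities and integrating.
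\end{rk}

\section{The criterion for clique maximization}

We measure the distance of a graph from a clique by $S-1$.

\begin{lemma}\label{gap}
If $G\in\mathcal G$, then $S-1\ge\sum_x a_x^{-3}\ge n^{-2}$.
\end{lemma}
\begin{proof}
The function $f(a)=a^{-1}-a^{-3}$ decreases for $a\ge2$. We have $2\le a_x\le n$ for all $x$, and $a_x\le n-1$ for at least two vertices. Therefore
$$\sum_xf(a_x)-1\ge\frac2{n(n-1)}-\frac{n-2}{n^3}-\frac2{(n-1)^3}.$$
For $n\ge4$ each subtracted term is at most $\frac1{n(n-1)}$. For $n=3$ the right side equals $\frac13-\frac1{27}-\frac14>0$. The second inequality follows from $a_x\le n$.
\end{proof}

Let $\lambda$ be a field on $q$ spins with $\max_i\lambda_i=1$, and put $p_j=\sum_i\lambda_i^j$. Then $q\ge p_1\ge p_2\ge\dots\ge1$. For $\varepsilon\in[0,1]$ let $P_\varepsilon$ be the partition function of the Potts system with this field, diagonal entries $1$ and off-diagonal entries $\varepsilon$. This system is ferromagnetic. The next lemma quantifies the gain from lowering its temperature.

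\begin{lemma}\label{cool}
Let $\eta,\theta\in[0,1]$ satisfy $1+\eta(q-1)\le q^\theta$. Then for every connected graph $G$,
$$P_{\eta\varepsilon}(G)\le p_n^{(1-\theta)/2}\,P_\varepsilon(G)^{(1+\theta)/2}.$$
\end{lemma}
\begin{proof}
Write the edge weight of $P_{\eta\varepsilon}$ as
$$(1-\varepsilon)\mathbf 1_{i=j}+\varepsilon\big(\eta+(1-\eta)\mathbf 1_{i=j}\big)$$
and expand the product over edges. This gives an expectation over a percolation in which each edge is open with probability $1-\varepsilon$. Spins are constant on each open cluster $C$, and a closed edge with different end spins has weight $\eta$. Put $\Pi=\prod_Cp_{|C|}$. The case $\eta=1$ gives $P_\varepsilon(G)=\mathbb E\,\Pi$.

Given the clusters, join them into a tree by closed edges, and root it at a largest cluster $C_0$. Bound the weights of the other closed edges by $1$, and sum over the spins starting from the leaves. A cluster $C$ whose parent has spin $i$ contributes
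$$(1-\eta)\lambda_i^{|C|}+\eta p_{|C|}\le1+\eta(p_{|C|}-1)\le p_{|C|}^\theta,$$
where the last step uses the concavity of $p^\theta$ on $[1,q]$. So the sum is at most $p_{|C_0|}^{1-\theta}\Pi^\theta$.

If there is one cluster, then $p_{|C_0|}^2=p_n\Pi$. Otherwise $p_{|C_0|}^2\le\Pi\le p_n\Pi$. Hence $P_{\eta\varepsilon}(G)\le p_n^{(1-\theta)/2}\,\mathbb E\big[\Pi^{(1+\theta)/2}\big]$, and Jensen's inequality finishes the proof.
\end{proof}

From now on $t_0=1/2000$.

\begin{lemma}\label{margin}
For the field $\lambda=(1,1,t_0)$ and every $G\in\mathcal G$,
$$P_{t_0}(G)\le2^{1+\frac34(S-1)}.$$
The same bound holds for $F_J(G)$ when $J\in[4,\infty]$.
\end{lemma}
\begin{proof}
A nonconstant configuration on $K_a$ has at least $a-1$ edges with different end spins. Thus $P_{5t_0}(K_a)\le2+3^a(5t_0)^{a-1}$. For $a\ge2$ we have $a^2(15t_0)^{a-1}\le60t_0$, so Lemma \ref{gap} gives
$$E:=\sum_x\frac1{a_x}\log\frac{P_{5t_0}(K_{a_x})}2\le90t_0\sum_xa_x^{-3}\le\frac{\log2}{12}(S-1).$$
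By Theorem \ref{S}, $\log P_{5t_0}(G)\le S\log2+E$. Moreover $\log p_n\le\log2+E$, because $2\le p_n\le P_{5t_0}(K_{a_x})$ and $S\ge1$. Lemma \ref{cool} with $q=3$, $\eta=1/5$, $\theta=1/3$ now yields
$$\log P_{t_0}(G)\le\log2+\tfrac23(S-1)\log2+E,$$
which proves the first claim. The second follows from $e^{-8}<t_0$.
\end{proof}

Since $F_J(K_a)\ge2$, each hidden layer with $J\ge4$ satisfies (\ref{CM}) with a factor $2^{(S-1)/4}$ to spare. We now identify the observed systems for which this is useful.

\begin{defn}
Scale $A$ so that its largest entry is $1$, and let
$$\Delta=\max_{i\in\Sigma}\lambda(\{j:A_{ij}=1\}).$$
A block is a nonempty set $B\subset\Sigma$ with $A_{ij}=1$ for all $i,j\in B$, including $i=j$. A phase is a block with $\lambda(B)=\Delta$.
\end{defn}

Every block has $\lambda(B)\le\Delta$. If $B$ is a phase, then $A_{ij}<1$ for $i\in B$ and $j\notin B$. In particular, distinct phases are disjoint.

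For the rest of this section we scale $A$ as in the definition, and $\lambda$ so that $\Delta=1$. Let $\nu\ge0$ be the number of phases, let $\Lambda=\lambda(\Sigma)$, and fix $\tau\in(0,1)$ that bounds all entries of $A$ smaller than $1$. Constants may depend on the system.

\begin{lemma}\label{dense}
There are $\kappa\in(0,1/2)$ and $\gamma\in(0,1)$ such that $Z(G)\le\nu+O(\gamma^n)$ whenever $a_x\ge(1-2\kappa)n$ for all $x$.
\end{lemma}
\begin{proof}
Choose $u\in(0,1)$ and then $\xi\in(0,1/q)$ so small that $u^{-q\xi}(\lambda(B)+u\Lambda)<1$ for every $B$ with $\lambda(B)<1$. Put $\kappa=\xi/8$. We may assume that $n$ is large.

For a configuration, let $B$ be the set of spins used at least $\xi n$ times. This set is nonempty, and every vertex has at least $\xi n/2$ neighbors with each spin of $B$. We bound the total weight of the configurations with a given $B$.

{\it Case: $B$ is not a block.} At least $\xi^2n^2/4$ edges have weight at most $\tau$. The total is at most $\Lambda^n\tau^{\xi^2n^2/4}$.

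{\it Case: $B$ is a block with $\lambda(B)<1$.} At most $q\xi n$ vertices have spins outside $B$. The total is at most $u^{-q\xi n}(\lambda(B)+u\Lambda)^n$, which is exponentially small.

{\it Case: $B$ is a phase.} Each vertex with spin outside $B$ has at least $\xi n/2$ edges to vertices with spins in $B$. All these edges have weight at most $\tau$. The total is at most $(1+\Lambda\tau^{\xi n/2})^n$.

Summing over $B$ proves the lemma.
\end{proof}

\begin{thm}\label{crit}
For a system $(A,\lambda)$ the following are equivalent.
\begin{itemize}
\item[(i)] Its tensor product with some system is clique-maximizing.
\item[(ii)] It has a phase.
\item[(iii)] There is $m_0$ such that adding $m\ge m_0$ hidden Ising layers with any coupling $J\in[4,\infty]$ makes it clique-maximizing.
\end{itemize}
In particular, every clique-maximizing system has a phase.
\end{thm}
\begin{proof}
Clearly (iii) implies (i).

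{\sl Necessity of (ii).} Suppose first that $(A,\lambda)$ itself is clique-maximizing. Let $i$ attain the maximum in the definition of $\Delta$. Putting $i$ on the side of $K_{r,\ell}$ with $r$ vertices, we obtain
$$\lambda_i^r\le Z(K_{r,\ell})\le h_{\ell+1}^{r/(\ell+1)}h_{r+1}^{\ell/(r+1)}\le\Lambda^rh_{r+1}^{\ell/(r+1)}.$$
Letting $\ell\to\infty$ shows that $h_{r+1}\ge1$ for all $r\ge1$. Lemma \ref{dense}, applied to large cliques, then gives $\nu\ge1$.

Now assume (i), with second factor $(A',\lambda')$. The product has a phase, that is, a block of weight $\Delta\Delta'$. Its projections $B$ and $B'$ are blocks of the two factors, and $\lambda(B)\lambda'(B')\ge\Delta\Delta'$. Hence $\lambda(B)=\Delta$.

{\sl Sufficiency of (ii).} Let $\nu\ge1$, so that $h_a\ge\nu$ for all $a$. We claim that for some constant $C$,
\begin{equation}\label{claim}
Z(G)\le\nu e^{C(S-1)}\qquad\text{for all }G\in\mathcal G.
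\end{equation}
Given this, Lemma \ref{margin} shows that for $m\ge4C/\log2$,
$$Z(G)F_J(G)^m\le\nu2^{mS}\le\prod_x\big(h_{a_x}F_J(K_{a_x})^m\big)^{1/a_x},$$
which is (iii).

To prove (\ref{claim}), fix $U\subset V$ and order the vertices so that those of $U$ come first. Let $k_x$ be the number of earlier neighbors of $x$. Sum over the spins outside $U$ in reverse order. By the arithmetic-geometric mean inequality, a vertex $x$ contributes at most
$$\max_i\sum_j\lambda_jA_{ij}^{k_x}\le1+\Lambda\tau^{k_x}.$$
The last bound is also valid when $k_x=0$. In a uniformly random order of $V$, the number $k_x$ is uniform on $\{0,\dots,d_x\}$. Moving $U$ to the front can only increase $k_x$ for $x\notin U$. Averaging the logarithm of our bound therefore gives
\begin{equation}\label{ord}
Z(G)\le Z(G[U])\exp\Big(\frac\Lambda{1-\tau}\sum_{x\notin U}\frac1{a_x}\Big).
\end{equation}

If $S-1\ge\kappa^2$, then (\ref{ord}) with $U=\emptyset$ proves (\ref{claim}). Otherwise let $U=\{x:a_x\ge(1-\kappa)n\}$. The terms of the sum $S-1=\sum_x(1/a_x-1/n)$ are nonnegative, and those with $x\notin U$ are at least $\kappa/a_x$. Thus
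$$\sum_{x\notin U}\frac1{a_x}\le\frac{S-1}\kappa<\kappa,$$
and so $|U|\ge(1-\kappa)n\ge n/2$. Each vertex of $U$ has at most $\kappa n\le2\kappa|U|$ non-neighbors other than itself. By Lemmas \ref{dense} and \ref{gap},
$$Z(G[U])\le\nu+O(\gamma^{n/2})\le\nu+O(S-1).$$
Together with (\ref{ord}), this proves (\ref{claim}).
\end{proof}

Adding hidden Ising layers preserves the presence of a negative eigenvalue. Hence every non-ferromagnetic system with a phase produces a counterexample to the conjecture. The next section gives sharper ones.

\section{Clique-maximizing systems that are not ferromagnetic}

\subsection{Case: two dominant spins}

\begin{pro}\label{two}
Suppose that $\lambda_1=\lambda_2=A_{11}=A_{22}=1$ and that all other entries of $A$ are at most $\varepsilon$. Let $W=\sum_{i\ge3}\lambda_i$. If $\sqrt\varepsilon\max\{1,W\}\le t_0$, then the system is clique-maximizing.
\end{pro}
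\begin{proof}
Let $G\in\mathcal G$. Fix the sets of vertices carrying the spins $1$ and $2$, and let $U$ be the set of remaining vertices. Let $b$ count the edges between different sets among these three, and let $b'$ count the edges inside $U$. Every vertex has a neighbor, so $2b'+b\ge|U|$. The total weight of these configurations is at most
$$W^{|U|}\varepsilon^{b+b'}\le(W\sqrt\varepsilon)^{|U|}(\sqrt\varepsilon)^{\,b}\le t_0^{|U|+b}.$$
Hence $Z(G)\le P_{t_0}(G)\le2^S$ by Lemma \ref{margin}. Since $h_a\ge2$, we get (\ref{CM}).
\end{proof}

Applying this to the two-layer Ising system, we obtain the following.

\begin{thm}\label{bil}
Let $J_2>0$ and $\min\{J_1,J_3\}\ge J_2+9$. Then the system (\ref{Ha}) is clique-maximizing, and its matrix has two negative eigenvalues. Thus the converse of Theorem \ref{S} is false.
\end{thm}
\begin{proof}
Divide (\ref{A4}) by $e^{J_1-J_2+2J_3}$. The spins $(1,1)$ and $(-1,-1)$ then have diagonal entries $1$, and the entry between them is $e^{-2(J_1-J_2)}$. Every other entry is at most $e^{-2(J_3-J_2)}$. Since $2e^{-9}<t_0$, Proposition \ref{two} applies with $\varepsilon=e^{-18}$ and $W=2$.

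The matrix (\ref{A4}) is congruent to $(e^{J_1ss'})\otimes(e^{-J_2\sigma\sigma'})$. The first factor is positive definite, and the second has negative determinant.
\end{proof}

\subsection{Case: arbitrary external field}

Ferromagnetism does not depend on $\lambda$, whereas the preceding examples use a particular field. One might therefore hope to repair the conjecture by assuming (\ref{CM}) for all $\lambda$. We show that this fails too.

Consider the $q=2k+2$ spins $(s,\sigma)$ with $s\in\{-1,1\}$ and $\sigma\in\{0,\dots,k\}$, where $k\ge2$. Let $\Gamma$ be the graph that joins $(s,\sigma)$ to $(-s,\sigma')$ when $\sigma,\sigma'\ge1$ or $\{\sigma,\sigma'\}=\{0,1\}$. Thus $\Gamma$ is $K_{k,k}$ together with two pendant vertices $(\pm1,0)$. Deleting either of them gives the same graph up to isomorphism. Denote the spectral radius of that graph by $1/\varepsilon$. It lies in $[k,k+1]$, so
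\begin{equation}\label{eps}
2/q\le\varepsilon\le3/q.
\end{equation}
Define
\begin{equation}\label{Ak}
A=I+\varepsilon\,\mathrm{Adj}(\Gamma).
\end{equation}
In this system the hidden Ising spin must flip across every edge whose end spins differ.

\begin{thm}\label{all}
For all sufficiently large $k$, the matrix (\ref{Ak}) has a negative eigenvalue, and $(A,\lambda)$ is clique-maximizing for every external field $\lambda$.
\end{thm}
\begin{proof}
The graph $\Gamma$ is connected, so its spectral radius exceeds $1/\varepsilon$ by the Perron--Frobenius theorem. It is also bipartite, so $A$ has a negative eigenvalue. Deleting either pendant spin leaves a positive semidefinite matrix.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ and are uniform in $\lambda$ and $G$. Scale the field so that its largest weight is $\lambda_{i_0}=1$, and put
$$w_j=\sum_{i\ne i_0}\lambda_i^j,\qquad p_j=1+w_j.$$
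H\"older's inequality gives
\begin{equation}\label{hol}
w_j\le q^{1-j/a}w_a^{j/a}\quad(1\le j\le a),\qquad w_j^2\le w_{j-1}w_{j+1}\quad(j\ge2).
\end{equation}
We distinguish two subcases. In the first, the spins other than $i_0$ are heavy enough to create a margin as in Section 3. In the second, $i_0$ dominates and a pendant spin can be removed.

\medskip
{\bf Subcase:} $w_3\ge4^{12}\varepsilon w_1$. Put $\varphi(a)=\frac1a\log p_a$ and $R(G)=\sum_x\varphi(a_x)$. Since $Z\le P_\varepsilon$ and $h_a\ge p_a$, it suffices to prove
\begin{equation}\label{goal}
\log P_\varepsilon(G)\le R(G)\qquad\text{for all }G\in\mathcal G.
\end{equation}

{\it Cliques.} Let $\varepsilon'=q^{-3/4}$, which exceeds $\varepsilon$ for large $k$. We first show that, for some $\zeta=o(1)$,
\begin{equation}\label{cl}
P_{\varepsilon'}(K_a)\le p_a+\zeta^aw_a\le p_a^{1+\zeta^a}\qquad(a\ge3).
\end{equation}
The second inequality is Bernoulli's. For the first, note that the ratios $w_{j+1}/w_j$ are nondecreasing and that $w_3/w_1\ge1/q$. Hence
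$$w_j\le q^{(a-j)/2}w_a\qquad(1\le j\le a,\ a\ge3).$$
A nonconstant configuration splits $K_a$ into $r\ge2$ classes of equal spins, with sizes $n_1,\dots,n_r$. Let $b=\sum_{i<j}n_in_j$ be the number of edges between classes.

Fix the partition and sum the products of vertex weights over the choices of spins. By (\ref{hol}), the choices that avoid $i_0$ contribute at most $q^{r-1}w_a$. Those that put $i_0$ on class $l$ contribute at most
$$q^{r-2}w_{a-n_l}\le q^{r-2+n_l/2}w_a.$$
Both exponents of $q$ are at most $2b/3$, because
$$b\ge\max\Big\{2,\binom r2\Big\}\qquad\text{and}\qquad b\ge n_l(r-1)+\binom{r-1}2\ge n_l+2(r-2).$$
So the partition contributes at most $(r+1)q^{-b/12}w_a$ to $P_{\varepsilon'}(K_a)$. There are at most $r^a$ partitions into $r$ classes. Also $b\ge a(r-1)/2$ and $(r+1)r^a\le(2r)^a\le4^{a(r-1)}$. Summing over $r\ge2$ gives (\ref{cl}) with $\zeta=8q^{-1/24}$.

{\it Graphs without leaves.} Let $G\in\mathcal G$ have $a_x\ge3$ for all $x$. Theorem \ref{S} and (\ref{cl}) give
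$$\log P_{\varepsilon'}(G)\le\sum_x(1+\zeta^{a_x})\varphi(a_x).$$
Lemma \ref{gap} and $1\le p_n\le p_{a_x}$ give $\log p_n\le\sum_x(1-a_x^{-2})\varphi(a_x)$. For large $k$, Lemma \ref{cool} applies with $\eta=\varepsilon/\varepsilon'\le3q^{-1/4}$ and $\theta=4/5$. Therefore
$$\log P_\varepsilon(G)\le\sum_x\Big(1-\frac1{10a_x^2}+\frac9{10}\zeta^{a_x}\Big)\varphi(a_x)\le R(G).$$

{\it Graphs with a leaf.} Put $v=\varepsilon w_1$, so that $0\le v\le3$. By convexity on $[0,3]$ and the assumption of this subcase,
\begin{equation}\label{leaf}
\max\{(1+v)^{12},\,(1+11v)^3\}\le1+4^{12}v\le p_3.
\end{equation}
We use induction on $n$. If $n=3$, then $G$ is a path, and
$$P_\varepsilon(G)=(1-\varepsilon)^2p_3+2\varepsilon(1-\varepsilon)p_1p_2+\varepsilon^2p_1^3.$$
Here $p_3\le p_2$ and $p_1^3\le1+3w_1p_1^2\le(1+3qw_1)p_2$. With (\ref{eps}) and (\ref{leaf}) we get
$$P_\varepsilon(G)\le(1+11v)p_2\le p_2p_3^{1/3}=e^{R(G)}.$$

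Let $n\ge4$. Delete a leaf, with neighbor $x$, and call the remaining graph $G'$. Summing over the spin of the leaf gives a factor of at most $1+v$. Thus
$$\log P_\varepsilon(G)\le\log P_\varepsilon(G')+\tfrac1{12}\log p_3.$$
On the other hand,
$$R(G)-R(G')=\varphi(2)+\varphi(a_x)-\varphi(a_x-1)\ge\tfrac16\log p_3.$$
Indeed, the middle expression equals $\varphi(3)$ if $a_x=3$, and it is at least $\varphi(2)-\varphi(3)$ if $a_x\ge4$. So it suffices to have $\log P_\varepsilon(G')\le R(G')+\frac1{12}\log p_3$. If $G'\in\mathcal G$, this holds by induction or by the case without leaves. If $G'=K_{n-1}$, it follows from (\ref{cl}). This proves (\ref{goal}).

\medskip
{\bf Subcase:} $w_3<4^{12}\varepsilon w_1$. By (\ref{eps}) and (\ref{hol}), $w_1^3\le q^2w_3=O(qw_1)$. Consequently
$$w_1=O(q^{1/2}),\qquad w_3=O(q^{-1/2}),\qquad w_2=O(1),$$
and
$$\rho:=\max_{i\ne i_0}\lambda_i+\varepsilon w_1+\varepsilon=o(1).$$
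Note that
\begin{equation}\label{row}
\sum_{j\ne i_0}A_{ij}\lambda_j\le\rho\qquad(i\ne i_0).
\end{equation}

The two pendant spins have disjoint closed neighborhoods in $\Gamma$. Choose a pendant spin $z$, with neighbor $z'$, such that $i_0\notin\{z,z'\}$. Let $\lambda_z$ increase from $0$ to its given value, keeping $\rho$ fixed. The bounds on $w_1,w_2,w_3$ and (\ref{row}) hold throughout. At $\lambda_z=0$, inequality (\ref{CM}) holds by Theorem \ref{S}. Differentiating the logarithms of its two sides with respect to $\log\lambda_z$, we see that it suffices to prove
\begin{equation}\label{occ}
\sum_x\mu_G(\text{the spin at $x$ is }z)\le\sum_x\mu_{K_{a_x}}(\text{the spin at a fixed vertex is }z)
\end{equation}
for $G\in\mathcal G$ and every positive $\lambda_z$ in this range.

Let $Q$ be the partition function of the system on $\{z,z'\}$ with weights $\lambda_z$ and $\varepsilon\lambda_{z'}$, diagonal entries $1$ and off-diagonal entries $\varepsilon$. It describes the neighbors of a vertex with spin $z$. Put
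$$t=\max\{\lambda_z,\varepsilon\lambda_{z'}\}\le\rho,\qquad\pi_d=\lambda_z^d+(\varepsilon\lambda_{z'})^d\in[t^d,2t^d].$$

{\it The right side of (\ref{occ}).} Let $a\ge2$, and fix the set of vertices of $K_a$ whose spin is not $i_0$. If its size $j$ satisfies $1\le j<a$, then by (\ref{row}) the total weight is at most $w_1\rho^{j-1}\varepsilon^{j(a-j)}\le\rho^{a-1}$. If $j=a$, it is at most $(w_2+\varepsilon w_1^2)\rho^{a-2}=O(\rho^{a-2})$. Hence $h_{d+1}\le1+C2^{-d}$ for all $d\ge1$, with an absolute constant $C$. A term of degree $d$ on the right side of (\ref{occ}) equals $\lambda_zQ(K_d)/h_{d+1}$. It is therefore at least $\lambda_z\beta_d$, where
$$\beta_d=\frac{\pi_d}{1+C2^{-d}}\ge\frac{t^d}{1+C}.$$

{\it The left side of (\ref{occ}).} Let $m_x$ be the number of vertices at distance exactly $2$ from $x$. We claim that the term of $x$ is at most $\lambda_zc_x$, where
$$c_x=Q(G[N(x)])\,(2\rho)^{m_x}.$$
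Suppose that $x$ has spin $z$. Let $D$ be the component of $x$ among the vertices whose spin is not $i_0$, and let $\partial D$ be its outer vertex boundary. Then $D\supset\{x\}\cup N(x)$, so
$$\ell(D):=|D|-a_x+|\partial D|\ge m_x.$$
For fixed $D$ and fixed spins on $D$, resetting these spins to $i_0$ is an injective operation. So the probability of these data is at most the product of the weights of the vertices of $D$ and of the edges meeting $D$.

The edges to $\partial D$ contribute at most $\rho^{|\partial D|}$. Sum over the spins outside $\{x\}\cup N(x)$ in order of decreasing distance from $x$ in $G[D]$. By (\ref{row}), each of these vertices contributes at most $\rho$. Thus the probability that $x$ has spin $z$ and component $D$ is at most $\lambda_zQ(G[N(x)])\rho^{\ell(D)}$.

Finally, $\sum_D2^{-\ell(D)}=1$. Indeed, $2^{-\ell(D)}$ is the probability that $D$ is the cluster of $x$ in site percolation with parameter $1/2$, when $\{x\}\cup N(x)$ is declared open. Hence $\sum_D\rho^{\ell(D)}\le(2\rho)^{m_x}$, and the claim follows.

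{\it Comparison.} It remains to show that $\sum_xc_x\le\sum_x\beta_{d_x}$. Put
$$T=\sum_{y:\,d_y\le n-2}t^{d_y}.$$
Then $T\ge t^{n-2}$, because $G$ is not complete. Write $d=d_x$, and note that $Q(G[N(x)])\le(2t)^d$. We divide the vertices $x$ into three types.
\begin{itemize}
\item[1.] $m_x\ge d/10$. Then $d\le n-2$ and $c_x\le t^d\big(2(2\rho)^{1/10}\big)^d$. These vertices contribute $o(T)$.

\item[2.] $x$ is not of type 1 and has a neighbor $y$ with $d_y\le0.9d$. Then $d_y\le n-2$ and
$$c_x\le(2t)^d\le t^{d_y}(2\rho^{1/10})^{d}\le t^{d_y}(2\rho^{1/10})^{d_y}.$$
Each $y$ is used by at most $d_y$ vertices $x$. So these vertices also contribute $o(T)$.

\item[3.] $x$ is of neither type. Then $G[N(x)]$ has minimum degree greater than $0.8d-1$. If $X\subset N(x)$ and $|X|\le d/2$, each vertex of $X$ has at least $0.3d$ neighbors in $N(x)\setminus X$. Summing over the smaller spin class of a nonconstant configuration, we get for large $k$
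$$Q(G[N(x)])\le\pi_d+2t^d\big((1+\varepsilon^{0.3d})^d-1\big)\le\pi_d+2^{-d}t^d.$$
If $m_x\ge1$, then $d\le n-2$ and $c_x\le6\rho t^d$, so such vertices contribute $o(T)$. If $m_x=0$, then $d=n-1$ because $G$ is connected, and
$$c_x\le\beta_{n-1}+O(2^{-n}t^{n-1}).$$
These errors add up to $O(t^{n-1})=o(T)$.
\end{itemize}
Altogether, for large $k$,
$$\sum_xc_x\le\sum_{x:\,d_x=n-1}\beta_{n-1}+o(T)\le\sum_{x:\,d_x=n-1}\beta_{n-1}+\frac T{1+C}\le\sum_x\beta_{d_x}.$$
This proves (\ref{occ}) and the theorem.
\end{proof}

\section{Interpretations of the results and their applications}

\subsection{What the inequality says about the spectrum}

Let $n_+$, $n_-$, $n_0$ be the numbers of positive, negative and zero eigenvalues of $A$. Always $n_+\ge1$. The conjecture predicted that (\ref{CM}) forces $n_-=0$. The true restriction is much weaker.

\begin{pro}\label{sig}
A triple $(n_+,n_-,n_0)$ with $n_+\ge1$ is the signature of a clique-maximizing system if and only if $n_-=0$ or $n_+\ge2$. Each such signature occurs with positive entries and unit weights. In particular, the least number of spins in a counterexample to the conjecture is three.
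\end{pro}
\begin{proof}
Suppose that $n_+=1$ and $n_-\ge1$. The matrix $M=(\sqrt{\lambda_i\lambda_j}A_{ij})$ has the same signature as $A$. If $\alpha$ is its positive eigenvalue, then $h_3=\operatorname{tr}M^3<\alpha^3$ and $Z(C_4)=\operatorname{tr}M^4>\alpha^4$. So (\ref{CM}) fails on the cycle $C_4$.

The all-ones matrix covers the case $n_+=1$, $n_-=0$. For $n_+\ge2$, put $A_{11}=A_{22}=1$, let the other entries of the first two rows and columns be $\varepsilon$, and set
$$A_{ij}=\frac{2\varepsilon^2}{1+\varepsilon}+\varepsilon^2\delta_i\mathbf 1_{i=j}\qquad(i,j\ge3),$$
with arbitrary $\delta_i\in\{-1,0,1\}$. The upper $2\times2$ block is positive definite, and its Schur complement is $\varepsilon^2\operatorname{diag}(\delta_i)$. For small $\varepsilon>0$ all entries are positive and Proposition \ref{two} applies.
\end{proof}

For positive interactions, a converse to Theorem \ref{S} does hold if the field is allowed to depend on the degree, as it does in (\ref{Ha}).

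\begin{pro}
A symmetric matrix $A$ with positive entries is positive semidefinite if and only if $((g_iA_{ij}g_j),\lambda)$ is clique-maximizing for all positive vectors $g$ and $\lambda$.
\end{pro}
\begin{proof}
Necessity follows from Theorem \ref{S}. For sufficiency, a preliminary choice of $g$ lets us assume that $A_{1j}=1$ for all $j$. Put $M=(A_{ij}-1)_{i,j\ge2}$.

The system in the statement is equivalent to the interaction $A$ with weights $\lambda_ig_i^d$ at vertices of degree $d$. We can therefore prescribe arbitrary positive weights at degrees $1$ and $2$. Take them to be the probability vectors whose coordinates $i\ge2$ are $u\xi$ and $u\xi'$, respectively, where $\xi,\xi'$ are positive vectors and $u\downarrow0$. On the path with three vertices, (\ref{CM}) reads
$$1+2u^2\xi^{\mathsf T}M\xi'\le1+u^2\xi^{\mathsf T}M\xi+u^2(\xi')^{\mathsf T}M\xi'+O(u^3).$$
Hence $(\xi-\xi')^{\mathsf T}M(\xi-\xi')\ge0$. Every vector is a difference of positive vectors, so $M$ is positive semidefinite, and then so is $A$.
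\end{proof}

\subsection{Applications to graph homomorphisms}

Let $\mathcal H$ be a graph with at least one edge, loops allowed. Take its adjacency matrix and unit weights, so that $Z(G)=\hom(G,\mathcal H)$. Here $\Delta$ is the maximum degree, with a loop counted once. A phase is a component that is complete, fully looped and of size $\Delta$.

\begin{itemize}
\item A connected graph $\mathcal H$ is clique-maximizing if and only if it is complete and fully looped. Necessity follows from Theorem \ref{crit}, and such a graph gives equality in (\ref{CM}). Thus the conjecture is true for connected unweighted targets. This also explains the failure of the Widom--Rowlinson model observed in \cite{SSSZ}.

\item Some disjoint union of copies of $\mathcal H$ is clique-maximizing if and only if $\mathcal H$ has a phase. This is Theorem \ref{crit} with $J=\infty$. A phase can always be supplied as a new component, so every connected graph is a component of a clique-maximizing graph.

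\item An explicit unweighted counterexample consists of four isolated looped vertices and one disjoint edge with unlooped ends. It has the eigenvalue $-1$, and $h_a\ge4$. If $G\in\mathcal G$ is not bipartite, then $Z(G)=4\le4^S$. If $G$ is bipartite, then $Z(G)=6<4^{4/3}\le4^S$. Indeed, $S=4/3$ for $n=3$, while for $n\ge4$ we have $S\ge n^2/(2|L|+n)\ge2n/(n+2)\ge4/3$.

\item For clique maximization over all $G$, these results answer \cite[Open problem 1.13]{SSSZ} exactly for connected unweighted targets, and up to a tensor factor for all finite systems. We do not obtain an exact description in the remaining cases.
\end{itemize}

\end{document}
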